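# Cascaded Randomized Response and the Exact Price of Gradual Release for Local Differential Privacy in Metric Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Local Differential Privacy (LDP), one private item often has to be reported at several privacy levels, either to recipients who may collude or to one recipient as privacy is relaxed. Generalized Randomized Response supports such a gradual release without loss. Mechanisms that exploit distances between items, such as Bipartite Randomized Response, in general do not.

We determine exactly how much accuracy gradual release costs, in the worst case over finite metric domains and privacy budgets. Our Cascaded Randomized Response (CRR) mechanism meets all budgets simultaneously. At every level, its expected distance from the true item is within a factor $e$ of the best single-level mechanism when error is measured on the worst input. The factor is $3.5911\ldots$ when error is averaged over a known prior. Both constants are optimal among all gradual mechanisms, even on sets of binary vectors under Hamming distance. The extremal instances use very large domains and budgets.

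We obtain the exact constants for every power $p\ge1$ of the distance. We also show that avoiding all loss of accuracy costs a factor of exactly $4$ in the budgets in the worst case.

## 1 Introduction

Local Differential Privacy [12] protects a user by randomizing her item before anyone sees it. A single privacy level is often not enough. She may give a precise location to one service and a rough one to another, or later agree to sharpen an earlier report. She then needs a *gradual release*: for each budget $\epsilon$, all reports issued at budgets up to $\epsilon$ must together satisfy $\epsilon$-LDP.

For Randomized Response [21] and its generalization GRR [11], gradual release is free. The reports can be correlated so that each has exactly the GRR distribution for its own budget [18, 22]. Koufogiannis, Han and Pappas [13] proved the analogous fact for Laplace noise and conjectured that lossless gradual release is a general feature of differential privacy.

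GRR, however, ignores how far the report is from the truth. Zhang, Zhu, Chen and Hu [23] proposed Bipartite Randomized Response (BRR) to replace it in all privacy regimes. BRR favors the $m$ candidates nearest to the true item, and the best $m$ changes with $\epsilon$. This creates three difficulties when several levels are needed.

- The best mechanisms for two budgets can be incompatible. This happens on eight points (Section 2.3).
- The general remedy, independent reports at doubling budgets [16], spends up to four times the budget. The error can depend exponentially on the budget, so this gives no constant-factor guarantee at the original privacy levels.
- Known lossless constructions rely on the form of a particular noise distribution. Optimal mechanisms on a general domain have no such form.

We settle how well one randomization can serve all privacy levels. When the loss is the $p$-th power of a metric, the best error ratio that can always be guaranteed is

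$$
\rho_{\kappa,p}=\min_{\beta>1}\ \frac{\beta^p-1}{p\ln\beta}\left(1+\frac{\kappa}{\beta-1}\right)^p. \tag{1}
$$

Here $\kappa=1$ for the error on the worst input, and $\kappa=2$ for the expected error under a known prior. In particular, $\rho_{1,1}=e$ and $\rho_{2,1}=3.5911\ldots$

The **main contributions** are the following.

- We give CRR, which turns any family of LDP mechanisms on a finite metric domain into a gradual release. Every error grows by at most $\rho_{\kappa,p}$, whatever the number of levels. The family may consist of BRR mechanisms or of optimal ones.
- We prove a matching converse, which is our main result. On suitable domains, *every* gradual mechanism pays essentially the cost of some cascade, at all levels at once. This remains true if each budget is increased by a constant fixed in advance.
- We show that the factor $4$ of the doubling method is optimal in the worst case if no accuracy may be lost.
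- As a by-product, we determine the best ratio for randomized hierarchical $k$-median and $k$-means in general metric spaces.

The lower bounds use very large domains and budgets. A particular domain, such as the equidistant points studied in [23], may have a smaller price.

**Roadmap.** Section 2 sets up the problem. Section 3 presents CRR and proves its optimality. Section 4 treats further scenarios, and Section 5 evaluates the constants. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

Table 1 lists the main symbols.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $(X,d)$ | finite metric domain of true and reported items, $N=\lvert X\rvert$ |
| $p\ge1$ | exponent of the loss $d(x,y)^p$ |
| $\epsilon_1>\dots>\epsilon_L>0$ | budgets, with level $L$ the most private |
| $Y_j$ | report at level $j$ |
| $T_j$ | the reports $(Y_j,\dots,Y_L)$ |
| $\kappa$ | $1$ for worst-case error, $2$ for error under a prior |
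| $B$, $C_j(B)$ | a schedule and its cost at level $j$, Eq. (2) |

### 2.1 Local Differential Privacy and Randomized Response

**Definition 1 (LDP).** A mechanism $M$ is $\epsilon$-LDP if $\Pr[M(x)=y]\le e^\epsilon\Pr[M(x')=y]$ for all inputs $x,x'$ and outputs $y$.

This property survives post-processing. It also survives a random choice among $\epsilon$-LDP mechanisms that is made independently of the input.

BRR reports each of the $m$ items nearest to $x$ with probability $e^\epsilon/(me^\epsilon+N-m)$. It reports every other item with probability $1/(me^\epsilon+N-m)$. GRR is the case $m=1$.

For a mechanism with outputs in $X$ we consider two errors:

$$
Q_{\max}(M)=\max_x\ \mathbb E\,d(x,M(x))^p,\qquad Q_\pi(M)=\mathbb E_{x\sim\pi}\,\mathbb E\,d(x,M(x))^p .
$$

The first needs no prior. The second, for uniform $\pi$ and $p=1$, is the global expected error of [23]. We write $Q$ for either, with $\kappa=1$ for $Q_{\max}$ and $\kappa=2$ for $Q_\pi$.

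Let $\mathrm{OPT}(\epsilon)$ be the least error of an $\epsilon$-LDP mechanism. It is the value of a linear program of size polynomial in $N$. We exclude the trivial cases where $X$ or the support of $\pi$ is a single point, so all errors are positive.

### 2.2 Gradual Release

**Definition 2 (Gradual mechanism).** A gradual mechanism with budgets $\epsilon_1>\dots>\epsilon_L$ maps $x$ to random reports $Y_1,\dots,Y_L\in X$ such that $T_j=(Y_j,\dots,Y_L)$ is $\epsilon_j$-LDP for every $j$.

The reports may be disclosed in the order $Y_L,\dots,Y_1$. They may also go to different recipients, and any coalition is then held to the largest budget among its members. Protocols with richer messages are covered, since estimates decoded from those messages satisfy Definition 2 by post-processing.

The *price of gradual release* is the least $\rho$ such that every domain, prior (for $Q_\pi$) and finite list of budgets admits a gradual mechanism with

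$$
Q(Y_j)\le\rho\,\mathrm{OPT}(\epsilon_j)\quad\text{for all } j .
$$

### 2.3 Design Consideration

A small example shows that some loss is necessary. Take $X=\{0,1\}^3$ with Hamming distance, the uniform prior and $p=1$.

Given an $\epsilon$-LDP transcript, the posterior is proportional to weights in $[1,e^\epsilon]$. The conditional error is the corresponding weighted mean of the distances $0,1,1,1,2,2,2,3$. As in the local search of [23], a minimizer gives weight $e^\epsilon$ to distances below the minimum mean and weight $1$ to those above it.

- For $e^{\epsilon_1}=6$, the minimum is $12/13$, attained only by the posterior $(6,1,\dots,1)/13$. BRR with $m=1$ achieves it.
- For $e^{\epsilon_2}=4$, the minimum is $21/20$, attained only by the posterior $(4,4,4,4,1,1,1,1)/20$. BRR with $m=4$ achieves it.

A posterior given $T_2$ is an average of posteriors given $T_1$. An average of numbers that are at least $1/13$ cannot be $1/20$. So no gradual mechanism is optimal at both levels.

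Three questions follow. How can unrelated mechanisms share one privacy loss? How can the error stay bounded over many levels? Could a more elaborate correlation of the reports do better?

## 3 Design of CRR in Metric Domains

### 3.1 Cascaded Randomized Response (CRR)

Let $M_l$ be $\epsilon_l$-LDP with $Q(M_l)\le r_l^p$, where $0<r_1\le\dots\le r_L$. CRR runs some of these mechanisms in series.

A *schedule* is a set $B\subseteq\{1,\dots,L\}$ that contains $L$. Define

$$
b(j)=\min\{l\in B:l\ge j\},\qquad C_j(B)=r_{b(j)}+\kappa\sum_{l\in B,\ l<j}r_l . \tag{2}
$$

**Algorithm 1: Cascaded Randomized Response**

**Input:** an item $x$, mechanisms $M_1,\dots,M_L$, and a distribution on schedules.

1. Draw $B=\{l_1<\dots<l_s\}$ independently of $x$. Set $u_0=x$.
2. For $t=1,\dots,s$, draw $z_t\sim M_{l_t}(u_{t-1})$ and then choose $u_t$:
   - for $Q_{\max}$, set $u_t=z_t$;
   - for $Q_\pi$, draw $u_t=u$ with probability proportional to $\pi(u)\Pr[M_{l_t}(u)=z_t]$.
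3. For each $j$, set $Y_j=z_t$, where $l_t=b(j)$.

**Output:** $(Y_1,\dots,Y_L)$.

The draw of $u_t$ is well defined, because under LDP an output possible for one input is possible for all. This resampling is the device behind invariant post-randomization [9]. It ensures that every mechanism receives an input with the distribution it was designed for.

**Theorem 1.** *CRR is a gradual mechanism with budgets $\epsilon_1,\dots,\epsilon_L$, and $Q(Y_j)\le\mathbb E\,C_j(B)^p$ for all $j$.*

*Proof.* Fix $B$ and $j$, and let $l_t=b(j)$.

For every $x$, the law of $z_t$ is a mixture of the laws $M_{l_t}(u)$, $u\in X$. Any two such mixtures differ pointwise by a factor of at most $e^{\epsilon_{l_t}}\le e^{\epsilon_j}$. The tuple $T_j$ is generated from $z_t$ without further access to $x$, so it is $\epsilon_j$-LDP. Averaging over $B$ preserves this.

Let $\|\cdot\|_p$ denote the $L_p$ norm of a random variable. For $Q_{\max}$, fix $x$. Conditioning on $u_{i-1}$ gives $\|d(u_{i-1},z_i)\|_p\le r_{l_i}$, and $d(z_i,u_i)=0$.

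For $Q_\pi$, let $x\sim\pi$. If $u_{i-1}\sim\pi$, then $(u_i,z_i)$ has the same law as $(u_{i-1},z_i)$. By induction every $u_i$ has law $\pi$, and both $\|d(u_{i-1},z_i)\|_p$ and $\|d(z_i,u_i)\|_p$ are at most $r_{l_i}$.

In either case, apply the triangle and Minkowski inequalities along $u_0,z_1,u_1,\dots,z_t$. They give $\|d(x,z_t)\|_p\le C_j(B)$. Take $p$-th powers and average over $B$. ∎

### 3.2 Determining the Schedule

A dense schedule accumulates error, while a sparse one serves some levels with a poor mechanism. We balance the two with randomly shifted geometric thresholds, as in minimum latency and online bidding [4, 8].

**Step 1.** Take a minimizer $\beta$ in (1), and draw $U$ uniformly from $[0,1)$.

**Step 2.** For each threshold $\theta=\beta^{k+U}\ge r_1$ with $k\in\mathbb Z$, put into $B$ the largest $l$ with $r_l\le\theta$.

**Lemma 2.**

*1) This random schedule satisfies $\mathbb E\,C_j(B)^p\le\rho_{\kappa,p}\,r_j^p$ for all $j$.*

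*2) For every $\eta>0$ there are $L$ and $1\le r_1<\dots<r_L$ such that every schedule satisfies*

$$
\frac1L\sum_{j=1}^L\left(\frac{C_j(B)}{r_j}\right)^p\ge\rho_{\kappa,p}-\eta .
$$

*Proof.* Let $\theta$ be the smallest threshold that is at least $r_j$. It selects a level $l\ge j$, so $r_{b(j)}\le\theta$. The levels of $B$ below $j$ come from distinct smaller thresholds, whose sum is at most $\theta/(\beta-1)$. Hence

$$
C_j(B)\le\theta\left(1+\frac{\kappa}{\beta-1}\right).
$$

Since $\log_\beta(\theta/r_j)$ is uniform on $[0,1)$, we have $\mathbb E\,\theta^p=r_j^p(\beta^p-1)/(p\ln\beta)$. This proves claim 1).

Claim 2) follows from a convexity argument given in Appendix A.1. ∎

### 3.3 Optimality of the Cascade

Theorem 1 charges the full triangle inequality at every step. We now show that all these charges can be forced, however the reports are correlated.

**Theorem 3.** *Fix $p\ge1$, $\kappa\in\{1,2\}$, $0<r_1\le\dots\le r_L$, $\sigma\ge0$ and $\eta>0$. There are a finite metric domain, with the uniform prior if $\kappa=2$, and budgets $\epsilon_1>\dots>\epsilon_L$ with the following properties.*

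*1) $\mathrm{OPT}(\epsilon_j)\le r_j^p+\eta$ for all $j$.*

*2) For every gradual mechanism with budgets $\epsilon_j+\sigma$, there is a random schedule $B$ such that $Q(Y_j)\ge\mathbb E\,C_j(B)^p-\eta$ for all $j$.*

The domain will look locally like a tree. If the paths from $x$ to two reports separate too early, then the path between those reports passes close to $x$. This reveals more about $x$ than the budget permits. The paths to the reports must therefore share their initial parts, and those parts define a schedule.

*Proof.* Put

$$
\Delta=2\sum_l r_l,\qquad g=\lceil\Delta/r_1\rceil,\qquad A=\max\{2,\ 2\Delta^p/\eta\}.
$$

Note that $C_j(B)\le\Delta$ for all $j$ and $B$.

**Step 1: a finite set without short relations.** Let $G$ be the free product of cyclic groups $Z_1,\dots,Z_L$ of orders $D_1,\dots,D_L$. A *letter of level $l$* is a non-identity element of $Z_l$. A word is *reduced* if adjacent letters have different levels. Each element of $G$ has a unique reduced word.

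Let $W_j$ count the reduced words of length at most $g$ whose letters all have level below $j$, including the empty word. It depends only on $g$ and $D_1,\dots,D_{j-1}$. We can therefore choose $D_1<\dots<D_L$ in turn so that

$$
D_j\ge e^\sigma A^2L^2(2g+1)W_j . \tag{3}
$$

There is a finite set $\Omega$ with a right action of $G$ such that

$$
\text{no nonempty reduced word of length at most }4g\text{ fixes a point of }\Omega. \tag{4}
$$

This is the classical residual finiteness of $G$, and we recall the argument. Let $S$ be the set of reduced words of length at most $4g$. Let $Z_l$ act by right multiplication on each coset $wZ_l$ contained in $S$, and trivially on the rest of $S$. These actions extend to $G$. Each $w\in S$ carries the empty word to $w$, so every nonempty $w\in S$ acts nontrivially. Take $\Omega$ to be the resulting finite group of permutations, with $G$ acting by right multiplication.

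Call the orbits $xZ_l$ the *cells of level $l$*. By (4), each has $D_l$ points.

**Step 2: the domain.** We define a weighted graph in each case.

- For $\kappa=1$, let $X=\Omega$. Join any two points of a level-$l$ cell by an edge of length $r_l$. Choose one point of each cell as its *center*.
- For $\kappa=2$, add a new point, a *hub*, for every cell. Join the hub of a level-$l$ cell to the points of that cell by edges of length $r_l$. The hub is the cell's center. By (3), hubs form at most a fraction $L/D_1\le1/A$ of $X$.

Let $d$ be the shortest-path distance truncated at $\Delta$. For $y\in\Omega$ put $\bar y=y$. For a hub $y$, let $\bar y$ be a fixed point of its cell. Both domains have the following property.

**(P)** *If $x\in\Omega$ and $d(x,y)<\Delta$, then $\bar y=xw$ for a reduced word $w$ of length at most $g$ whose levels $k_1,\dots,k_n$ satisfy*

$$
d(x,y)\ge r_{k_i}+\kappa\,(r_{k_1}+\dots+r_{k_{i-1}})\qquad\text{for all }i\le n .
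$$

To see this, read $w$ from a shortest path. For $\kappa=1$, each edge gives a letter. Adjacent letters have different levels, since otherwise the path could be shortened.

For $\kappa=2$, each passage through a level-$l$ hub gives a letter and costs $2r_l$. Consecutive hubs have different levels, because a point lies in only one cell of each level. If $y$ is a level-$l$ hub, the final edge costs $r_l$ and contributes at most one more letter, leading to $\bar y$.

In both cases every letter costs at least $r_1$, so $n\le g$.

**Step 3: the budgets.** Put $e^{\epsilon_j}=A|\Omega|/D_j$. Apply GRR with this budget to the level-$j$ cell of $x$, and output the center of the reported cell. Treat a hub input $y$ as $\bar y$.

There are $|\Omega|/D_j$ cells, so GRR reports a wrong one with probability at most $1/A$. Hub inputs have total mass at most $1/A$. The error is therefore at most $r_j^p+2\Delta^p/A$, which proves claim 1).

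**Step 4: a short list computed from the reports.** Fix a gradual mechanism with budgets $\epsilon_j+\sigma$, and let $x$ be uniform on $\Omega$.

From $T_j$ we build a list $\mathcal L_j\subseteq\Omega$. Consider each $i\ge j$ for which $\bar Y_i=\bar Y_jv$ with $v$ reduced and of length at most $2g$. By (4), such a $v$ is unique. Put into $\mathcal L_j$ all points $\bar Y_jv'u$ where

- $v'$ is a prefix of $v$, possibly empty, and
- $u$ is a reduced word of length at most $g$ with all levels below $j$.

Then $|\mathcal L_j|\le L(2g+1)W_j$. Compare every input with one fixed input $x_0$ and use (3):

$$
\Pr[x\in\mathcal L_j]\le\frac{e^{\epsilon_j+\sigma}}{|\Omega|}\sum_T\Pr[T_j=T\mid x_0]\,|\mathcal L_j(T)|\le\frac1{AL}. \tag{5}
$$

Call the outcome *good* if $x\notin\mathcal L_j$ for all $j$. This has probability at least $1-1/A$.

**Step 5: paths to different reports agree.** Suppose the outcome is good and $i\ge j$. Suppose also that $\bar Y_j=xw$ and $\bar Y_i=xw'$, with $w,w'$ reduced and of length at most $g$. We claim that the level sequences of $w$ and $w'$ have a common prefix containing a level of at least $j$.

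Assume not. Write $w=uw_1$ and $w'=uw_1'$, where $u$ is the longest common prefix of the two words. All levels in $u$ are then below $j$. There are two cases.

- Suppose $w_1=aw_2$ and $w_1'=a'w_2'$, with letters $a\ne a'$ of the same level. That level is below $j$ by assumption. The word $w_2^{-1}(a^{-1}a')w_2'$ is reduced and carries $\bar Y_j$ to $\bar Y_i$. Hence $x=\bar Y_jw_2^{-1}(ua)^{-1}\in\mathcal L_j$.
- Otherwise $w_1^{-1}w_1'$ is reduced and carries $\bar Y_j$ to $\bar Y_i$. Hence $x=\bar Y_jw_1^{-1}u^{-1}\in\mathcal L_j$.

Both cases contradict goodness, and the claim follows.

**Step 6: reading off a schedule.** On a good outcome, let $J$ be the largest level with $d(x,Y_J)<\Delta$. Let $w'$ be the word that (P) gives for $Y_J$. Call a level in $w'$ a *record* if it exceeds all earlier levels in $w'$. Let $B$ consist of the records together with $L$. If there is no such $J$, or the outcome is not good, put $B=\{L\}$.

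We show that $d(x,Y_j)\ge C_j(B)$ for every $j$ on a good outcome. This is clear if $d(x,Y_j)=\Delta$. Otherwise $j\le J$, and (P) gives a word $w$ for $Y_j$.

By Step 5, the level sequences of $w$ and $w'$ agree up to and including their first level that is at least $j$. That level is the smallest record that is at least $j$, so it equals $b(j)$. All records below $j$ occur before it. Applying (P) at this position gives $d(x,Y_j)\ge C_j(B)$.

Consequently,

$$
\mathbb E\,d(x,Y_j)^p\ge\mathbb E\,C_j(B)^p-\Delta^p/A .
$$

For $\kappa=1$, the left side is at most $Q_{\max}(Y_j)$. For $\kappa=2$, passing from the uniform law on $\Omega$ to the uniform law on $X$ loses at most another $\Delta^p/A$. This proves claim 2). ∎

### 3.4 Explicit Formulas for the Price

**Theorem 4.** *For every $p\ge1$, the price of gradual release over finite metric domains is $\rho_{1,p}$ for $Q_{\max}$ and $\rho_{2,p}$ for $Q_\pi$. More precisely:*

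*1) Given any $\epsilon_j$-LDP mechanisms $M_j$ from $X$ to $X$, CRR achieves $Q(Y_j)\le\rho_{\kappa,p}\,Q(M_j)$ for all $j$.*

*2) For every $\rho<\rho_{\kappa,p}$ and $\sigma\ge0$, there are a domain and budgets such that every gradual mechanism with budgets $\epsilon_j+\sigma$ has $Q(Y_j)>\rho\,\mathrm{OPT}(\epsilon_j)$ for some $j$. For $Q_\pi$, the prior can be taken uniform.*

*Proof.* Replace each $M_j$ by the most accurate of $M_j,\dots,M_L$. It remains $\epsilon_j$-LDP, and the errors become nondecreasing in $j$. Theorem 1 and Lemma 2(1) give claim 1).

For claim 2), apply Theorem 3 to the numbers $r_j\ge1$ of Lemma 2(2). For any random schedule, some $j$ has $\mathbb E\,C_j(B)^p\ge(\rho_{\kappa,p}-\eta)r_j^p$. At that level,

$$
\frac{Q(Y_j)}{\mathrm{OPT}(\epsilon_j)}\ge\frac{\rho_{\kappa,p}-2\eta}{1+\eta}.
$$

This exceeds $\rho$ when $\eta$ is small. ∎

This answers the questions of Section 2.3. A cascade lets unrelated mechanisms share one privacy loss. A geometric schedule keeps the accumulated error bounded. No other correlation of the reports improves the guarantee.

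## 4 Exploring the Scenarios of CRR

### 4.1 Budgets Not Known in Advance

Only an upper limit $\epsilon_1$ has to be fixed. For each threshold $\theta\ge\mathrm{OPT}(\epsilon_1)^{1/p}$, take the least budget in $[0,\epsilon_1]$ whose optimal error is at most $\theta^p$. It exists by compactness. Only finitely many budgets arise, since all large thresholds give budget $0$.

Cascade the optimal mechanisms for these budgets. Answer a request at budget $\epsilon$ with the report belonging to the smallest threshold $\theta\ge\mathrm{OPT}(\epsilon)^{1/p}$. The proofs of Theorem 1 and Lemma 2(1) apply unchanged. One stored cascade therefore serves every $\epsilon\le\epsilon_1$ with ratio $\rho_{\kappa,p}$.

### 4.2 Binary Vectors

The lower bound persists for a standard distance.

**Theorem 5.** *In Theorem 4(2), $X$ can be taken to be a set of binary vectors and $d$ the Hamming distance.*

*Proof.* We encode each point by the parities of the edges on a walk leading to it, and then bound the diameter using random parities. Appendix A.2 gives the details. ∎

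### 4.3 Paying in Privacy Instead of Accuracy

**Theorem 6.** *Fix $p\ge1$ and either error measure.*

*1) There is always a gradual mechanism with budgets $4\epsilon_j$ and $Q(Y_j)\le\mathrm{OPT}(\epsilon_j)$ for all $j$.*

*2) For every $\lambda<4$, there are a finite metric domain and budgets for which this is impossible with budgets $\lambda\epsilon_j$. For $Q_\pi$, the prior can be taken uniform.*

*Proof.* Claim 1) is the usual doubling method. Run optimal mechanisms independently at budgets $\epsilon_L,2\epsilon_L,4\epsilon_L,\dots$ Let $Y_j$ be the first report whose budget is at least $\epsilon_j$. The budgets spent up to that report sum to less than $4\epsilon_j$.

Claim 2) is proved in Appendix A.3. ∎

### 4.4 Hierarchical Clustering

Let $\pi$ be a distribution on $X$. A *$k$-clustering* partitions its support into at most $k$ parts and gives each part a center in $X$. Its cost is the expected $p$-th power of the distance to the center. The case $p=1$ is $k$-median, and $p=2$ is metric $k$-means. A *hierarchy* contains a $k$-clustering for each $k$, with nested partitions.

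**Corollary 7.** *Every finite metric instance has a random hierarchy whose expected cost, for every $k$, is at most $\rho_{2,p}$ times the optimal $k$-clustering cost. No smaller constant has this property.*

*Proof.* For $k$ at least the support size, use singletons. For smaller $k$, take as mechanisms the nearest-center maps of optimal clusterings, in decreasing order of $k$.

Run Algorithm 1 for $Q_\pi$, but draw the point $u_t$ in advance, once for each level and each center in use. Then $z_{t+1}$ is a function of $z_t$, so the partitions by the value of $z_t$ are nested. Each point's trajectory has the same law as before. The error analysis of Theorem 1 and Lemma 2(1) give the upper bound.

For the lower bound, use the domain of Theorem 3 with $\kappa=2$ and $k_j=|\Omega|/D_j$. The level-$j$ hubs give a $k_j$-clustering of cost at most $r_j^p+\eta$.

In a fixed hierarchy, let $Y_j$ be the center of the part containing $x$ in the $k_j$-clustering. By nesting, $T_j$ takes at most $k_j$ values. Hence

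$$
\Pr[x\in\mathcal L_j]\le\frac{k_jL(2g+1)W_j}{|\Omega|}\le\frac1{AL}.
$$

This replaces (5), the only use of privacy in the lower bound. Average over the random hierarchy and conclude as in Theorem 4. ∎

## 5 Numerical Evaluations

Table 2 evaluates the formulas. No experiments are involved. For $p=1$, expression (1) reduces to $\min_\beta(\beta+\kappa-1)/\ln\beta$.

**Table 2: The price of gradual release**

| Loss and number of levels | Worst input | Known prior |
|---|---|---|
| Distance, two levels | $4/3$ | $(5+4\sqrt2)/7\approx1.52$ |
| Distance, any number | $e\approx2.72$ | $\approx3.59$ |
| Squared distance, any number | $\approx7.95$ | $\approx14.47$ |

The first row also follows from Theorems 1 and 3. Let $t=r_1/r_2\in(0,1]$, and choose the schedule $\{1,2\}$ with probability $q$ and $\{2\}$ otherwise. The two ratios are $q+(1-q)/t$ and $1+\kappa qt$. Their maximum is smallest when they are equal, and its value is then

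$$
\frac{1+(\kappa-1)t}{1-t+\kappa t^2}.
$$

This is largest at $t=1/2$ for $\kappa=1$, and at $t=\sqrt2-1$ for $\kappa=2$.

## 6 Related Work

### 6.1 Private Release at One and Several Levels

Kairouz, Oh and Viswanath [11] showed that two-valued staircase mechanisms are optimal for a broad class of single-level LDP problems. Zhang et al. [23] developed BRR for distance-defined utility. Their observation that the best bipartition moves with $\epsilon$ is our starting point.

Lossless multi-level release is known for randomized response [18, 22], geometric noise [10], Laplace noise [13], and Gaussian and other additive noise [1]. Ligett et al. [16] used it for accuracy-first analysis. Wang et al. [20] study multi-tier counterparts of the geometric and subset mechanisms. These works treat particular families of mechanisms. We know of no earlier constant-factor guarantee against the optimal LDP mechanism on arbitrary metric domains.

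### 6.2 Hierarchies and Refinement

Chaining solutions at geometrically spaced scales is an established technique in hierarchical clustering [5, 17, 19], and our upper bound adapts it. The constants $e$ and $4$ arise in online bidding [4], and $3.59$ arises in minimum latency [8]. Proving geometric sequences optimal by convexity is familiar from search games [7]. Theorem 6(2) adapts the bidding reduction that Chrobak et al. [4] used for incremental medians.

The closest precedent for our converse is due to Arutyunova and Röglin [2]. They determined the deterministic price of hierarchy to be $4$ for $k$-center and $3+2\sqrt2$ for $k$-radius and $k$-diameter. These numbers are the limits of $\rho_{1,p}^{1/p}$ and $\rho_{2,p}^{1/p}$ as $p\to\infty$. For those objectives, one bad cluster suffices. Theorem 3 must instead constrain almost every input, under an arbitrary randomized mechanism.

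The analogous question in source coding is successive refinement [6]. Lastras and Berger [15] bounded its cost in rate under squared error.

## 7 Conclusion

Gradual release under LDP costs only a constant factor of accuracy on every finite metric domain, and CRR attains the best possible constant. For expected distance, that constant is $e$ on the worst input and $3.5911\ldots$ under a known prior. The exact price remains open on the line and in the plane, for bounded budgets, and for budget factors strictly between $1$ and $4$.

## References

[1] J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh. Private lossless multiple release. *ICML*, 2025.

[2] A. Arutyunova and H. Röglin. The price of hierarchical clustering. *ESA*, 2022.

[3] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.* 22, 2012.

[4] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica* 50, 2008.

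[5] S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.* 70, 2005.

[6] W. H. R. Equitz and T. M. Cover. Successive refinement of information. *IEEE Trans. Inf. Theory* 37, 1991.

[7] S. Gal. *Search Games*. Academic Press, 1980.

[8] M. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Math. Program.* 82, 1998.

[9] J. M. Gouweleeuw, P. Kooiman, L. Willenborg, and P.-P. de Wolf. Post randomisation for statistical disclosure control: Theory and implementation. *J. Official Statistics* 14, 1998.

[10] M. Gupte and M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. *PODS*, 2010.

[11] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR* 17, 2016.

[12] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.* 40, 2011.

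[13] F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. *J. Privacy and Confidentiality* 7, 2016.

[14] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.* 30, 2000.

[15] L. Lastras and T. Berger. All sources are nearly successively refinable. *IEEE Trans. Inf. Theory* 47, 2001.

[16] K. Ligett, S. Neel, A. Roth, B. Waggoner, and Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. *NeurIPS*, 2017.

[17] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.* 39, 2010.

[18] M. Pan. Randomized response with gradual release of privacy budget. arXiv preprint, 2024.

[19] C. G. Plaxton. Approximation algorithms for hierarchical location problems. *J. Comput. Syst. Sci.* 72, 2006.

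[20] S. Wang et al. Multi-tier differential private query release. arXiv:2606.15543, 2026.

[21] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* 60, 1965.

[22] X. Xiao, Y. Tao, and M. Chen. Optimal random perturbation at multiple privacy levels. *Proc. VLDB Endow.* 2, 2009.

[23] S. Zhang, H. Zhu, Z. Chen, and H. Hu. Bipartite randomized response mechanism for local differential privacy. arXiv:2504.20926, 2025.

## Appendix A: Proofs

### A.1 Proof of Lemma 2(2)

Let $r_j=e^{hj}$ with $h>0$, and fix a schedule $l_1<\dots<l_s=L$. Put $l_0=0$ and $a_t=e^{hl_t}$. Extend this sequence to all integers by $a_{t+s}=e^{hL}a_t$, and set

$$
S_t=a_t+\kappa\sum_{u<t}a_u .
$$

Consecutive terms have ratio at least $e^h$. For $1\le t\le s$ and $l_{t-1}<j\le l_t$, it follows that

$$
0\le S_t-C_j(B)=\kappa\sum_{u\le0}a_u\le\frac{\kappa}{1-e^{-h}} . \tag{6}
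$$

Let $F=\sum_{t=1}^s\sum_{l_{t-1}<j\le l_t}(S_t/r_j)^p$. Summing the geometric series and using periodicity gives

$$
(e^{ph}-1)F=\sum_{t=1}^sS_t^p\left(a_{t-1}^{-p}-a_t^{-p}\right)=\sum_{t=1}^s\frac{S_{t+1}^p-S_t^p}{a_t^p}. \tag{7}
$$

Regard the right side as a function of the gaps $\gamma_t=\ln(a_t/a_{t-1})$, $1\le t\le s$. With $\delta_t=a_{t+1}/a_t+\kappa-1$, its $t$-th term equals

$$
p\,\delta_t\int_0^1\left(\frac{S_t}{a_t}+v\,\delta_t\right)^{p-1}dv .
$$

Each ratio $a_u/a_t$ is the exponential of a linear function of the gaps. Log-convexity is preserved by sums, products, integrals and nonnegative powers. Since $\kappa\ge1$ and $p\ge1$, the right side of (7) is convex in the gaps.

It is also invariant under cyclic shifts of the gaps. By Jensen's inequality, it is at least its value when all gaps equal $\ln\beta:=hL/s$. That value is

$$
s(\beta^p-1)\left(1+\frac{\kappa}{\beta-1}\right)^p\ge\rho_{\kappa,p}\,p\,s\ln\beta=\rho_{\kappa,p}\,phL .
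$$

By (6) and Minkowski's inequality,

$$
\left(\frac1L\sum_j\frac{C_j(B)^p}{r_j^p}\right)^{1/p}\ge\left(\frac{\rho_{\kappa,p}\,ph}{e^{ph}-1}\right)^{1/p}-\frac{\kappa}{1-e^{-h}}\left(\frac1{L(e^{ph}-1)}\right)^{1/p}.
$$

The right side does not depend on $B$. Choose $h$ small and then $L$ large. ∎

### A.2 Proof of Theorem 5

The proof of Theorem 3 uses four facts about the domain:

- the action satisfies (4);
- each point of a level-$l$ cell is within $r_l$ of its center;
- property (P) holds;
- the diameter has a bound that is fixed before $A$ and the $D_j$ are chosen.

We obtain the first three from a mod-$2$ cover as in [3], and the last from random parities as in [14].

Let $\Omega_0$ be the set built in Step 1. Let $H$ be its graph of points and hubs, and let $f(v,l)$ be the edge from $v$ to its level-$l$ hub. A cycle with $2n$ edges yields a reduced word of length $n$ with a fixed point. So every cycle of $H$ has more than $8g$ edges.

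Let a letter $a$ of level $l$ act on pairs $(v,s)\in\Omega_0\times\mathbb F_2^{E(H)}$ by

$$
(v,s)\,a=\bigl(va,\ s+f(v,l)+f(va,l)\bigr).
$$

This is an action of each $Z_l$, and hence of $G$. Let $\Omega$ be the orbit of some $(v_0,0)$. It inherits (4).

Identify $(v,s)$ with the vector $s$. If $\kappa=2$, identify its level-$l$ hub with $s+f(v,l)$, which is the same for the whole cell. Each such vector is the edge set, modulo $2$, of a walk in $H$ from $v_0$. It determines the end vertex of that walk, so the identification is injective.

Give $f(v,l)$ the weight $\kappa r_l/2$, and let $d_0$ be the weighted Hamming distance. Every point of a level-$l$ cell is within $r_l$ of its center.

Suppose $d_0(x,y)<\Delta$. Then $x+y$ has fewer than $2g$ edges and contains no cycle. Its vertices of odd degree are the two end vertices, or there are none if these coincide. It is therefore a simple path between them, possibly empty. Reading a word from this path proves (P) for $d_0$.

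Now fix $\xi\in(0,1)$ and put

$$
R=\Delta/\xi,\qquad d=R\left(1-e^{-d_0/R}\right).
$$

Then $(1-\xi)\min\{d_0,\Delta\}\le d\le\min\{d_0,R\}$. Choose $A$ with $R$ in place of $\Delta$. Step 3 applies to $d$, and Steps 4–6 apply to $\min\{d_0,\Delta\}$. So Theorem 3 holds for $d$ with the lower bound $(1-\xi)^p\,\mathbb E\,C_j(B)^p-\eta$.

It remains to realize $d$ as a Hamming distance. Form a random set $I\subseteq E(H)$ by including each edge of weight $\omega$ independently with probability $(1-e^{-\omega/R})/2$. The parities of $x$ and $y$ on $I$ differ with probability $(1-e^{-d_0(x,y)/R})/2$.

Use these parities as coordinates, giving the coordinate $I$ the weight $2R\Pr[I]$. The resulting weighted Hamming distance is exactly $d$. Approximate the weights by rationals, rescale, and repeat coordinates to obtain ordinary Hamming distance. This changes error ratios by a factor arbitrarily close to $1$. Taking $\xi$ small and arguing as in Theorem 4 completes the proof. ∎

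### A.3 Proof of Theorem 6(2)

Here we number the reports in order of release, as $Y^{(1)},\dots,Y^{(L)}$. Let $\theta=1/(6L)$, let $K$ be a large integer, and put

$$
X=[K]\times[K^2]\times\dots\times[K^L]\times[K^{5L}] .
$$

For $x\ne y$, let $d(x,y)^p=1+\theta^i$, where $i$ is the largest index in $\{1,\dots,L\}$ with $x_i=y_i$, or $0$ if there is none. All nonzero distances lie in $[1,2]$, so $d$ is a metric.

Let the $i$-th budget be $\epsilon^{(i)}=\ln(K^i\theta^{-L})$. GRR on coordinate $i$ errs with probability at most $\theta^L$. Hence $\mathrm{OPT}(\epsilon^{(i)})\le1+2\theta^i$.

Suppose a gradual mechanism with budgets $\lambda\epsilon^{(i)}$ attains these errors, and let $x$ be uniform. For large $K$, privacy gives $\Pr[Y^{(i)}=x]\le\theta^L$. Let $q$ be the probability that $Y^{(i)}$ differs from $x$ in all of the coordinates $i,\dots,L$. Then

$$
1+q\,\theta^{i-1}-\theta^L\le1+2\theta^i,
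$$

so $q\le3\theta$.

By a union bound and the pigeonhole principle, there is a map $\phi$ with $i\le\phi(i)\le L$ and the following property. With probability at least $L^{-L}/2$, each $Y^{(i)}$ agrees with $x$ in coordinate $\phi(i)$.

Let $\Sigma_i$ be the sum of the distinct values among $\phi(1),\dots,\phi(i)$. The first $i$ reports guess all of these coordinates with at least that probability. Privacy gives

$$
\tfrac12L^{-L}\le e^{\lambda\epsilon^{(i)}}K^{-\Sigma_i}.
$$

For large $K$, this forces $\Sigma_i\le\lambda i+1$ for all $i$.

Let $a_1<\dots<a_s=L$ be the record values of $\phi$. Put $a_0=0$ and $P_t=a_1+\dots+a_t$. The record $a_t$ appears by time $a_{t-1}+1$, so

$$
P_t\le\lambda a_{t-1}+5 .
$$

In particular, $s\to\infty$ as $L\to\infty$.

Fix $\lambda'\in(\lambda,4)$. Since $a_t\ge t$, there is a $t_0\ge2$, independent of $L$, such that $P_{t+1}\le\lambda'(P_t-P_{t-1})$ for $t_0\le t<s$. The ratios $\tau_t=P_t/P_{t-1}>1$ then satisfy

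$$
\tau_{t+1}\le\lambda'\left(1-\frac1{\tau_t}\right)\le\min\left\{4,\ \frac{\lambda'}4\,\tau_t\right\}.
$$

They fall below $1$ after a number of steps independent of $L$. This is a contradiction when $L$ is large. ∎
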